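\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Par}{\mathbf{Param}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}

\title{The Batch Size Threshold for\\ Nonlinear Symmetries of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-dependent symmetries move the weights of a neural network while its outputs on given inputs stay fixed. For a layer of width $h$, Zhao, Ganev, Walters, Yu and Dehmamy constructed such an action of $\GL_h$ for a single input, and left larger batches open. We determine how far their theorem extends. For every continuous, strictly monotone activation, we give an explicit action of $\GL_h$ on the whole parameter space that preserves the outputs on any linearly independent batch. We then prove that this range is sharp. For analytic activations other than polynomials and exponentials, a dependent batch of pairwise non-parallel inputs admits no faithful continuous $\GL_h$ symmetry of any form. For sigmoid and tanh networks on generic data in dimension $n\ge2$, the threshold is therefore exactly $n$ samples. From $n+2$ samples on, every connected matrix group of differentiable symmetries is solvable. We also show that a single critical point of the activation, as in GELU or SiLU, rules out a differentiable $\GL_h$ symmetry already for two inputs.
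\end{abstract}

\section{Introduction}

The minima of an overparametrized network form extended valleys, and continuous symmetries give a way to move along them. A linear network $UVx$ with $h$ hidden neurons has the symmetry group $\GL_h$. A pointwise nonlinearity destroys most of this group. \citet[Theorem 4.1]{zhao23} showed that all of $\GL_h$ can be recovered, for any nonvanishing activation, if the action is allowed to be nonlinear and to depend on the input.

Their action preserves the output at one input only. A training loss involves a batch, and they name the extension to larger batches as an open problem. Later constructions handle batches, but they require a bijective activation, or they replace $\GL_h$ by an abelian group acting on part of the parameter space.

We solve the problem by letting $\GL_h$ act nonlinearly on the incoming weights as well as the outgoing ones, and by proving that no other action can do better. For activations such as sigmoid, tanh and softplus, and a batch of $k\ge2$ pairwise non-parallel inputs spanning a space of dimension $r$, the answer is the following.
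\begin{center}
\begin{tabular}{c|l}
Batch size & Faithful symmetries\\ \hline
$k=r$ & $\GL_h$ acts, by explicit analytic maps\\
$k\ge r+1$ & $\GL_h$ cannot act, even continuously\\
$k\ge r+2$ & a connected matrix group with a $C^1$ action is solvable
\end{tabular}
\end{center}
The paper contributes:
\begin{enumerate}
\item A \textbf{nonlinear action of $\GL_h$ for every independent batch}, with a multi-layer version.
\item A \textbf{matching impossibility theorem}, which assumes nothing about the form of the action.
\item A \textbf{characterization of the activations}, among non-polynomial and non-exponential analytic ones, for which the action can be differentiable.
\item A \textbf{second sharp threshold}, beyond which only solvable groups act.
\item \textbf{Normal forms} for two-layer networks on independent batches. For tanh and labels of full rank, they show that the exact fits form a single orbit.
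\end{enumerate}

After a review of earlier work, Section~\ref{sec:setup} defines batch symmetries. Section~\ref{sec:action} constructs the action and Section~\ref{sec:threshold} states the obstructions. Section~\ref{sec:applications} gives two consequences. The proofs are in the appendices.

\section{Related Work}

\textbf{Data-dependent symmetry.}
\citet[Appendix D.4]{zhao23} note that their construction would extend to batches if the activation preserved full-rank matrices, and they show that sigmoid, tanh and leaky ReLU do not. The survey of \citet{zhao25} lists larger batch sizes as an open problem. \citet{zhao22} obtain a $\GL_h$ action by conjugating with $\sigma$, when $\sigma:\R\to\R$ is bijective and the input matrix is square and invertible. They treat sigmoid and tanh by replacing them with bijective functions. Our construction builds on their idea and leaves the activation unchanged. The transformation of \citet{zhao24} needs the transformed features to be invertible. Most recently, \citet{zhao26} gave an abelian action for batches of size $k<h$, on the open set where $k$ chosen neurons have independent features. We know of no earlier result that excludes nonlinear actions of arbitrary form.

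\textbf{Symmetry for all inputs.}
For tanh networks, the analytic transformations that preserve the whole function are generated by permutations and sign flips \citep{chen93}. \citet{nguyen26} describe symmetries valid for all data through vector fields and their local flows. On a finite batch there are many such vector fields, and the question is which groups they can generate. The use of pre-activations as coordinates for independent data appears in the work of \citet{nguyen19} on connected sublevel sets.

\textbf{Transformation groups.}
Our obstructions use the averaging argument of \citet{bochner45}, a theorem of \citet{mostert57}, and Smith theory \citep{borel60,bredon72,bredon97}. To exclude a continuous action, we force one involution to act trivially. \citet{bridson11} follow this strategy for actions of automorphism groups of free groups.

\section{Symmetries of a batch}\label{sec:setup}

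\subsection{The parameter space}

We consider two-layer networks with parameters $(U,V)\in\Par=\R^{m\times h}\times\R^{h\times n}$ and a pointwise activation $\sigma$. A batch is a matrix $X\in\R^{n\times k}$ with columns $x_1,\dots,x_k$, and the output is $U\sigma(VX)$. Hidden biases are included by appending a row of ones to $X$. We write $r$ for the rank of $X$, $X^+$ for its pseudoinverse, and $\one$ for a vector of ones.

When $r<n$, one can transform $V$ without changing the pre-activations $Z=VX$. The batch does not see such transformations. To set them aside, we use the vector space
\[
\Par_X=\{(U,VX):(U,V)\in\Par\}.
\]
When $r=n$, this is $\Par$ itself in other coordinates.

\begin{definition}[Batch symmetry]
A \emph{batch symmetry} of a Lie group $G$ is an action $G\times\Par_X\to\Par_X$ that leaves $F(U,Z)=U\sigma(Z)$ invariant. It is continuous, $C^1$ or analytic if this map is. It is \emph{faithful} if only the identity of $G$ acts trivially.
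\end{definition}

A batch symmetry preserves the loss for all labels and all cost functions.

\subsection{The single-input action}

Suppose $\sigma$ does not vanish. \citet{zhao23} choose invertible matrices $R_z$ with first column $z$ and set
\begin{equation}\label{eq:old}
g\cdot(U,V,x)=\big(UR_{\sigma(Vx)}R_{\sigma(gVx)}^{-1},\ gV,\ x\big).
\end{equation}
For $x\ne0$, this gives a faithful batch symmetry of $\GL_h$ with $k=1$.

The rule $V\mapsto gV$ cannot be kept for larger batches. Suppose $h,r\ge2$, and let $\sigma$ be analytic and not a polynomial. Since $U$ is arbitrary, a batch symmetry with $Z\mapsto gZ$ would put the rows of $\sigma(Z)$ in the row space of $\sigma(gZ)$. Pick $z^T$ in the row space of $X$ with two of its entries equal to $1$ and $2$. Take $Z=(s,1,\dots,1)^Tz^T$ and choose $g$ with $gZ=\one z^T$. Then $\sigma(sz)$ is a multiple of $\sigma(z)$ for every $s$. The functions $\sigma(s)$ and $\sigma(2s)$ are thus linearly dependent, and their Taylor series show that $\sigma$ is a monomial, a contradiction.

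\section{Nonlinear symmetries of independent batches}\label{sec:action}

In this section $\sigma$ is continuous and strictly monotone, with range $(a,b)$. We call $\sigma$ \emph{regular} if it is also analytic and $\sigma'$ has no zero.

\paragraph{The nonlinear action.}
Let $g\in\GL_h$, $Z\in\R^{h\times k}$ and $H=\sigma(Z)$. The entries of $gH$ may leave $(a,b)$, so we replace $g$ by a matrix $c(g,Z)$. There are two cases.

\begin{itemize}
\item \emph{The range contains zero} (tanh, arctan, leaky ReLU). Put
\[
\lambda(H)=1+\sum_{i,j}\Big(\frac{H_{ij}^2}{b-H_{ij}}+\frac{H_{ij}^2}{H_{ij}-a}\Big),\qquad H\in(a,b)^{h\times k},
\]
where a fraction with infinite denominator is zero. Define
\begin{equation}\label{eq:c1}
c(g,Z)=sg,\qquad\text{where $s>0$ solves }\ s\,\lambda(sgH)=\lambda(H).
\end{equation}
\item \emph{The range avoids zero} (sigmoid, softplus). Let $\mu=\frac1kZ\one$ be the mean pre-activation. Define
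\begin{equation}\label{eq:c2}
c(g,Z)=\diag(s_1,\dots,s_h),\qquad\text{where $s_i>0$ solves }\ \frac1k\sum_{j}\sigma^{-1}(s_iH_{ij})=(g\mu)_i .
\end{equation}
\end{itemize}
In both cases we set $g\star Z=\sigma^{-1}\big(c(g,Z)\,\sigma(Z)\big)$. The results of this section are proved in Appendix~\ref{ap:action}.

\begin{theorem}\label{thm:action}
Let $\sigma$ be continuous and strictly monotone, and let $m,h,k\ge1$.
\begin{enumerate}
\item Equations \eqref{eq:c1} and \eqref{eq:c2} have unique solutions. The operation $\star$ is a faithful continuous action of $\GL_h$ on $\R^{h\times k}$, and
\begin{equation}\label{eq:cocycle}
\sigma(g\star Z)=c(g,Z)\sigma(Z),\qquad c(g_1g_2,Z)=c(g_1,g_2\star Z)\,c(g_2,Z).
\end{equation}
\item For every batch $X$ with linearly independent columns, the formula
\begin{equation}\label{eq:new}
g\cdot(U,V)=\Big(U\,c(g,VX)^{-1},\ \ (g\star VX)X^++gV(I-XX^+)\Big)
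\end{equation}
defines an action of $\GL_h$ on all of $\Par$ that preserves $U\sigma(VX)$. It is continuous in $(g,U,V,X)$ and induces a faithful batch symmetry.
\end{enumerate}
If $\sigma$ is regular, all these maps are analytic.
\end{theorem}

The batch may be larger than the width. For the sigmoid and $k=1$, we have $g\star Z=gZ$, so \eqref{eq:new} sends $V$ to $gV$, as \eqref{eq:old} does. The identities \eqref{eq:cocycle} are the general equivariance of \citet{zhao23}, with $g\star Z$ in place of $gZ$. To compute the action:
\begin{enumerate}
\item Form $Z=VX$ and $H=\sigma(Z)$.
\item Solve the monotone scalar equation \eqref{eq:c1}, or the $h$ equations \eqref{eq:c2}, by bisection.
\item Evaluate \eqref{eq:new}.
\end{enumerate}

\paragraph{Normal forms.}
The action is linear in suitable global coordinates, and these coordinates also simplify the network.

\begin{proposition}\label{prop:normal}
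There is a homeomorphic change of coordinates on $\R^{m\times h}\times\R^{h\times k}$, which is an analytic diffeomorphism for regular $\sigma$, with the following effect.
\begin{enumerate}
\item If $0\in(a,b)$, the coordinates are $(A,B)\in\R^{m\times h}\times\R^{h\times k}$ and $U\sigma(Z)=AB$. The action is $(A,B)\mapsto(Ag^{-1},gB)$.
\item If $0\notin(a,b)$, the coordinates are $(\mu,u,p,A,B)$ and $U\sigma(Z)=up^T+AB$. Here $\mu=\frac1kZ\one\in\R^h$, $u\in\R^m$, $p$ lies in a convex set $\Delta\subset\R^k$, $A\in\R^{m\times(h-1)}$, and $B\in\R^{(h-1)\times k}$ satisfies $B\one=0$. There are no other constraints.
\end{enumerate}
\end{proposition}

\paragraph{Multiple layers.}
Consider weights $W_i\in\R^{n_i\times n_{i-1}}$ and continuous, strictly monotone activations $\sigma_i$. Put $H_0=X$, $Z_i=W_iH_{i-1}$ and $H_i=\sigma_i(Z_i)$. The \emph{non-degenerate locus} is the open set of weights for which $H_0,\dots,H_{L-2}$ have rank $k$.

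\begin{proposition}\label{prop:deep}
If the non-degenerate locus is nonempty, then $\GL_{n_1}\times\dots\times\GL_{n_{L-1}}$ acts on it continuously and faithfully, preserving the output $Z_L$ and sending $Z_i$ to $g_i\star Z_i$ for $i<L$. The action is analytic if the activations are regular.
\end{proposition}

\section{The threshold}\label{sec:threshold}

We now drop monotonicity and allow actions of any form. The next theorem shows that linear independence cannot be removed from Theorem~\ref{thm:action}, and that regularity is needed for differentiability.

\begin{theorem}\label{thm:main}
Let $\sigma:\R\to\R$ be analytic, and neither a polynomial nor of the form $Ce^{\beta t}$. Let $m\ge1$ and $h,k\ge2$. Suppose that any two columns of $X$ are linearly independent, and let $r$ be the rank of $X$.
\begin{enumerate}
\item If $k=r$, then $\GL_h$ has a faithful $C^1$ batch symmetry if and only if $\sigma'$ has no zero.
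\item If $k\ge r+1$, then $\SO(h)$ has no faithful continuous batch symmetry. Hence neither does $\GL_h$.
\item If $k\ge r+2$, then a connected matrix Lie group with a faithful $C^1$ batch symmetry is solvable and contains no circle subgroup. If the symmetry is analytic, the group is nilpotent.
\end{enumerate}
\end{theorem}

With hidden biases, the hypothesis on $X$ says only that the inputs are distinct. Parts 1 and 3 are proved in Appendix~\ref{ap:smooth}, and part 2 in Appendix~\ref{ap:continuous}.

\paragraph{Outline of the argument.}
We look near a parameter where all neurons have the same incoming weights and zero outgoing weights. When $k>r$, there are local coordinates $(\widehat U,W)$ in which the output determines both $\widehat UW$ and $\widehat U\one$. The first is the output of a linear network. The second singles out a direction in the hidden space, which leaves room for rotations in only $h-1$ dimensions. When $k\ge r+2$, the output also determines a term of higher degree in the incoming weights, and this removes the remaining rotations.

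\paragraph{Examples.}
The following examples mark the limits of Theorem~\ref{thm:main}.

\begin{example}[One extra input]
Let $\sigma$ be the sigmoid, let $k=r+1\ge3$, and suppose the batch is centered, so that $X\one=0$. Then any two columns are independent and $\Par_X=\{\mu=0\}$. By Proposition~\ref{prop:normal}, $(A,B)\mapsto(Ag^{-1},gB)$ is a faithful analytic batch symmetry of $\GL_{h-1}$. So $\GL_h$ cannot be replaced by $\GL_{h-1}$ in part 2. For $h\ge3$, the bound $r+2$ in part 3 is also sharp.
\end{example}

\begin{example}[GELU and SiLU]
These activations are analytic and have a local minimum. By parts 1 and 2, they have no faithful $C^1$ batch symmetry of $\GL_h$ on any batch covered by the theorem.
\end{example}

\begin{example}[Excluded activations]
Linear networks have a $\GL_h$ symmetry for every batch. So do exponential networks with hidden biases: send $Z$ to $Z+(g\mu-\mu)\one^T$ and $U$ to $U\diag(e^{\mu-g\mu})$.
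\end{example}

\begin{example}[Abelian symmetries]
Let $k<h$. The action of \citet{zhao26} translates the weights of $h-k$ neurons and corrects the outgoing weights of the other $k$. The correction involves division by the determinant $\delta$ of the features of those $k$ neurons. This determinant is invariant, and it is not identically zero by Lemma~\ref{lem:jets}. If the translation is multiplied by $\delta^2$, the correction becomes $\delta$ times an analytic function, so the action extends analytically to all of $\Par_X$. Thus abelian groups of dimension $(h-k)(m+r)$ do occur in part 3.
\end{example}

\section{Applications}\label{sec:applications}

\textbf{Generic data.}
For $n\ge2$, a generic batch has pairwise independent columns and rank $\min(n,k)$. For $k>n$ we then have $\Par_X\cong\Par$. Theorems~\ref{thm:action} and~\ref{thm:main} give the following.

\begin{corollary}
Let $\sigma$ be sigmoid, tanh or softplus, let $h,n\ge2$, and let $X\in\R^{n\times k}$ be generic. There is a faithful continuous action of $\GL_h$ on $\Par$ preserving $U\sigma(VX)$ if and only if $k\le n$.
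\end{corollary}

\noindent\textbf{Minima as orbits.}
Symmetry usually accounts for only part of a flat minimum. Below the threshold it can account for all of it (see Appendix~\ref{ap:orbit}).

\begin{corollary}\label{cor:orbit}
Let $\sigma$ be continuous and strictly monotone with $0$ in its range, and let $X$ have independent columns. The action \eqref{eq:new} extends to an output-preserving action of a finite-dimensional Lie group on $\Par$, for which $\{(U,V):U\sigma(VX)=Y\}$ is a single orbit whenever $Y$ has rank $\min(m,h,k)$.
\end{corollary}

\section{Discussion}

For the usual smooth monotone activations, the nonlinear $\GL_h$ symmetry of a two-layer network lasts exactly as long as the batch is linearly independent. Several limitations remain. First, we treat pointwise activations, whereas \eqref{eq:old} allows any nonvanishing map of $\R^h$ when $k=1$. Second, the obstructions concern actions defined everywhere, like \eqref{eq:old}. They arise at degenerate parameters and do not exclude actions on smaller open sets. They are proved for two-layer networks without output bias, and they do not cover ReLU. Finally, we do not know whether part 3 of Theorem~\ref{thm:main} holds for continuous actions, or whether a non-monotone activation can have a continuous $\GL_h$ symmetry on an independent batch with $k\ge2$.

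\begin{thebibliography}{99}
\bibitem[Bochner(1945)]{bochner45} S.~Bochner. Compact groups of differentiable transformations. \emph{Ann. of Math.}, 46:372--381, 1945.
\bibitem[Borel(1960)]{borel60} A.~Borel. \emph{Seminar on Transformation Groups}. Princeton University Press, 1960.
\bibitem[Bredon(1972)]{bredon72} G.~E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem[Bredon(1997)]{bredon97} G.~E. Bredon. \emph{Sheaf Theory}. Second edition, Springer, 1997.
\bibitem[Bridson and Vogtmann(2011)]{bridson11} M.~R. Bridson and K.~Vogtmann. Actions of automorphism groups of free groups on homology spheres and acyclic manifolds. \emph{Comment. Math. Helv.}, 86:73--90, 2011.
\bibitem[Chen et~al.(1993)]{chen93} A.~M. Chen, H.~Lu, and R.~Hecht-Nielsen. On the geometry of feedforward neural network error surfaces. \emph{Neural Computation}, 5:910--927, 1993.
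\bibitem[Mostert(1957)]{mostert57} P.~S. Mostert. On a compact Lie group acting on a manifold. \emph{Ann. of Math.}, 65:447--455, 1957.
\bibitem[Newman(1931)]{newman31} M.~H.~A. Newman. A theorem on periodic transformations of spaces. \emph{Quart. J. Math.}, 2:1--8, 1931.
\bibitem[Nguyen and Mont\'ufar(2026)]{nguyen26} K.~Nguyen and G.~Mont\'ufar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
\bibitem[Nguyen(2019)]{nguyen19} Q.~Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem[Zhao et~al.(2022)]{zhao22} B.~Zhao, N.~Dehmamy, R.~Walters, and R.~Yu. Symmetry teleportation for accelerated optimization. \emph{NeurIPS}, 2022.
\bibitem[Zhao et~al.(2023)]{zhao23} B.~Zhao, I.~Ganev, R.~Walters, R.~Yu, and N.~Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. \emph{ICLR}, 2023. arXiv:2210.17216.
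\bibitem[Zhao et~al.(2024)]{zhao24} B.~Zhao, R.~M. Gower, R.~Walters, and R.~Yu. Improving convergence and generalization using parameter symmetries. \emph{ICLR}, 2024.
\bibitem[Zhao et~al.(2025)]{zhao25} B.~Zhao, R.~Walters, and R.~Yu. Symmetry in neural network parameter spaces. arXiv:2506.13018, 2025.
\bibitem[Zhao et~al.(2026)]{zhao26} B.~Zhao, N.~Dehmamy, R.~Walters, and R.~Yu. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527, 2026.
\end{thebibliography}

\appendix

\section{Construction of the action}\label{ap:action}

\subsection{Two changes of coordinates}

\begin{lemma}\label{lem:stretch}
Let $\ell_\nu$ be finitely many linear forms on a finite-dimensional space $E$, and let $\kappa_\nu>0$. On $\Omega=\{y:\ell_\nu(y)<\kappa_\nu\text{ for all }\nu\}$ put
\[
\lambda(y)=1+\sum_\nu\frac{\ell_\nu(y)^2}{\kappa_\nu-\ell_\nu(y)}.
\]
For each $y\in E$, the function $s\mapsto s\lambda(sy)$ is an increasing bijection from $\{s\ge0:sy\in\Omega\}$ onto $[0,\infty)$. The map $y\mapsto\lambda(y)y$ is an analytic diffeomorphism $\Omega\to E$, and its inverse is jointly analytic in its argument and the $\kappa_\nu$.
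\end{lemma}

\begin{proof}
On $\Omega$ we have $\lambda\ge1$ and $d\lambda_y(y)=\sum_\nu\ell_\nu^2(2\kappa_\nu-\ell_\nu)/(\kappa_\nu-\ell_\nu)^2\ge0$. So $s\lambda(sy)$ has derivative at least $1$. At the upper end of its domain, either $s\to\infty$ or some denominator tends to zero, so the function tends to infinity. Hence $y\mapsto\lambda(y)y$ is bijective on each ray. Its Jacobian determinant is $\lambda^{\dim E-1}(\lambda+d\lambda_y(y))>0$, and the analytic implicit function theorem gives the rest.
\end{proof}

If $0\notin(a,b)$, we may change the signs of $\sigma$ and $U$ and assume $0\le a<b\le\infty$. Define the convex set
\[
\Delta=\{p\in\R^k:\ \one^Tp=1,\ \ p_j>0\text{ and }p_j>(a/b)p_l\text{ for all }j,l\}.
\]

\begin{lemma}\label{lem:mean}
If $a\ge0$, the map $z\mapsto\big(\frac1k\one^Tz,\ \sigma(z)/\one^T\sigma(z)\big)$ is a homeomorphism $\R^k\to\R\times\Delta$. It is an analytic diffeomorphism if $\sigma$ is regular.
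\end{lemma}

\begin{proof}
Let $\one^Tp=1$. The set of $s>0$ with $sp\in(a,b)^k$ is nonempty exactly when $p\in\Delta$, and it is then the interval $(a/\min_jp_j,\ b/\max_jp_j)$. On this interval the functions $s\mapsto\sigma^{-1}(sp_j)$ are strictly monotone in the same direction, and at each end one of them diverges. So their mean takes each real value exactly once, which proves bijectivity. By strict monotonicity, the solution $s$ depends continuously on that value and on $p$. For regular $\sigma$ it is analytic, by the implicit function theorem.
\end{proof}

\subsection{Two-layer and multi-layer actions}

\begin{proof}[Proof of Theorem~\ref{thm:action}, part 1]
Write $H=\sigma(Z)$ and $H'=c(g,Z)H$.

Suppose $0\in(a,b)$, and apply Lemma~\ref{lem:stretch} to $\Omega=(a,b)^{h\times k}$. It shows that \eqref{eq:c1} has a unique solution and that $B=\lambda(H)H\in\R^{h\times k}$ is a global coordinate for $Z$. Equation \eqref{eq:c1} gives $\lambda(H')H'=gB$. So $\star$ is the action $B\mapsto gB$, and $c(g,Z)=\lambda(H')^{-1}g\,\lambda(H)$.

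Suppose $0\notin(a,b)$, and apply Lemma~\ref{lem:mean} to each row of $Z$. It shows that \eqref{eq:c2} has a unique solution and gives global coordinates $(\mu,P)\in\R^h\times\Delta^h$, where $H=\diag(H\one)P$. In these coordinates $\star$ is $(\mu,P)\mapsto(g\mu,P)$, and $c(g,Z)=\diag(H'\one)\diag(H\one)^{-1}$.

In both cases $\star$ is an action of the stated regularity, and no $g\ne I$ fixes a nonempty open set pointwise. The first identity in \eqref{eq:cocycle} is the definition of $\star$. The second holds because the expressions for $c$ telescope.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep} and Theorem~\ref{thm:action}, part 2]
For $i<L$ put $N_i=W_i(I-H_{i-1}H_{i-1}^+)$. On the non-degenerate locus $H_{i-1}^+H_{i-1}=I$, and
\[
W_i=Z_iH_{i-1}^++N_i,\qquad N_iH_{i-1}=0.
\]
This identifies the locus with the set of tuples $((Z_i,N_i)_{i<L},W_L)$ that satisfy the rank conditions and $N_iH_{i-1}=0$. Put $c_0=I$ and $c_i=c(g_i,Z_i)$, and define
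\[
Z_i\mapsto g_i\star Z_i,\qquad N_i\mapsto g_iN_ic_{i-1}^{-1},\qquad W_L\mapsto W_Lc_{L-1}^{-1}.
\]
Then $H_i\mapsto c_iH_i$. So the rank conditions, the equations $N_iH_{i-1}=0$ and the output $W_LH_{L-1}$ are preserved. The group axioms follow from \eqref{eq:cocycle} and $c(I,Z)=I$. Each $Z_i$ ranges over a nonempty open set, so the action on the $Z_i$ is faithful. The pseudoinverse is analytic on matrices of rank $k$, which gives the stated regularity, also in $X$. For $L=2$ the locus is all of $\Par$, and we obtain \eqref{eq:new}.
\end{proof}

\subsection{Normal forms and minima}\label{ap:orbit}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
For part 1, take $A=U/\lambda(H)$ and $B=\lambda(H)H$.

For part 2, put $\widetilde U=U\diag(H\one)$. Then $(\mu,\widetilde U,P)$ are global coordinates and $U\sigma(Z)=\widetilde UP$. Let the columns of $Q\in\R^{h\times(h-1)}$ be an orthonormal basis of $\one^\perp$, so that $I=\frac1h\one\one^T+QQ^T$. Set
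\[
u=\widetilde U\one,\qquad A_0=\widetilde UQ,\qquad p=\tfrac1hP^T\one,\qquad B_0=Q^TP.
\]
Then $P=\one p^T+QB_0$ and $\widetilde UP=up^T+A_0B_0$. The vector $p$ ranges over $\Delta$, by convexity. For fixed $p$, the rows of $P$ lie in $\Delta$ exactly when $B_0\one=0$ and finitely many inequalities $\ell_\nu(B_0)<\kappa_\nu(p)$ hold. Here $\ell_\nu$ and $\kappa_\nu$ are linear, and $\kappa_\nu(p)>0$ because $B_0=0$ is allowed. Take $\lambda$ from Lemma~\ref{lem:stretch} for these inequalities, and set $B=\lambda(B_0)B_0$ and $A=A_0/\lambda(B_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orbit}]
Use the coordinates $(A,B,N)$, where $N=V(I-XX^+)$. The translations of $N$ preserve the output and are normalized by $\GL_h$, so we add them to the group. It remains to act transitively on $\{AB=Y\}$. If $h\le\min(m,k)$, then $\GL_h$ already does so, because a full-rank factorization is unique up to a change of basis.

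Otherwise, after transposing if necessary, we may assume $m\le k$ and $m<h$. Then $A$ has rank $m$, and $\GL_h$ is transitive on such matrices. Let $\mathcal E$ be the finite-dimensional space of polynomial maps $\omega:\R^{m\times h}\to\R^{h\times k}$ of degree at most $2m$ with $A\,\omega(A)\equiv0$. It acts by $(A,B)\mapsto(A,B+\omega(A))$, preserving $AB$. Conjugation by $g$ sends $\omega$ to the map $A\mapsto g\,\omega(Ag)$, which lies in $\mathcal E$, so $\mathcal E\rtimes\GL_h$ acts. For every constant matrix $M$, the space $\mathcal E$ contains
\[
\omega(A)=\big(\det(AA^T)I-A^T\operatorname{adj}(AA^T)A\big)M .
\]
When $A$ has rank $m$, the matrix in parentheses is a nonzero multiple of the projection onto $\ker A$. So $\mathcal E$ is transitive on the solutions $B$ of $AB=Y$.
\end{proof}

\section{Obstructions: differentiable actions}\label{ap:smooth}

The hypotheses of Theorem~\ref{thm:main} are in force from now on.

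\subsection{Invariants of a batch symmetry}

Reorder the columns so that $X=X_0X'$, where $X_0\in\R^{n\times r}$ has rank $r$ and $X'$ begins with the $r\times r$ identity matrix. Then $\Par_X=\Par_{X'}$. We may therefore assume that $n=r\ge2$, that $x_j=e_j$ for $j\le r$, and that $\Par_X=\Par$.

Write $u_i\in\R^m$ for the columns of $U$ and $v_i\in\R^r$ for the rows of $V$. Let $\cA$ be the span of the $k$ functions $y\mapsto\sigma(y\cdot x_j)$ on $\R^r$. For $\psi\in\cA$, the map
\[
F_\psi(U,V)=\sum_{i=1}^hu_i\,\psi(v_i)
\]
is a linear combination of the columns of the output. Every batch symmetry preserves it.

\begin{lemma}\label{lem:jets}
We have $\dim\cA=k$. If $k>r$, there is $y^*\in\R^r$ such that $\psi\mapsto(\psi(y^*),\nabla\psi(y^*))$ maps $\cA$ onto $\R\times\R^r$.
\end{lemma}

\begin{proof}
Suppose $\sum_lc_l\sigma(y\cdot x_l)\equiv0$, and fix $j$. For each $l\ne j$, differentiate along a vector that is orthogonal to $x_l$ but not to $x_j$. This gives $c_j\sigma^{(k-1)}\equiv0$, so $c_j=0$.

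Now let $k>r$ and put $\gamma=x_{r+1}$. This vector has at least two nonzero entries. Consider the dense open set of $y$ where $\sigma'(y\cdot\gamma)$ and all $\sigma'(y_j)$ are nonzero, and let $\rho=\sigma/\sigma'$. The values and gradients of the first $r+1$ functions at $y$ are nonzero multiples of $(\rho(y_j),e_j)$ and $(\rho(y\cdot\gamma),\gamma)$. If these vectors were always dependent, we would have
\[
\rho(y\cdot\gamma)=\sum_j\gamma_j\rho(y_j).
\]
A mixed partial derivative then shows that $\rho''=0$ on an interval. By analyticity, $\sigma(t)=(\alpha t+\beta)\sigma'(t)$ on $\R$ for some constants $\alpha,\beta$. If $\alpha=0$, then $\sigma$ is an exponential. If $\alpha\ne0$, the Taylor coefficients $s_p$ of $\sigma$ at $-\beta/\alpha$ satisfy $(1-\alpha p)s_p=0$, so $\sigma$ is a polynomial. Both cases are excluded.
\end{proof}

\subsection{Linearization at a fixed point}

Given any $y^*\in\R^r$, let $\theta^*$ be the parameter with $u_i=0$ and $v_i=y^*$ for all $i$, and put $w_i=v_i-y^*$. The \emph{leading form} of a nonzero $\psi\in\cA$ is the lowest nonzero homogeneous term $q$ of its Taylor series at $y^*$. If $q$ has degree $d$, the Taylor series of $F_\psi$ at $\theta^*$ begins with the following term of degree $d+1$:
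\[
P_q=\sum_iu_i\,q(w_i).
\]

\begin{lemma}\label{lem:fixed}
Suppose there are finitely many leading forms of positive degree such that no $z\ne0$ satisfies $\partial_zq\equiv0$ for all of them. Then a $C^1$ batch symmetry of a connected Lie group fixes $\theta^*$, and its derivatives at $\theta^*$ preserve $P_q$ for every leading form $q$.
\end{lemma}

\begin{proof}
Let the given forms $q_\nu$ have degrees $d_\nu$ and come from $\psi_\nu\in\cA$. Let $\Sigma$ be the set of $\theta$ such that $|F_{\psi_\nu}(\theta')|=O(|\theta'-\theta|^{d_\nu+1})$ as $\theta'\to\theta$, for all $\nu$. This set contains $\theta^*$. It is invariant, because $C^1$ diffeomorphisms are locally bi-Lipschitz.

Let $J$ be the map that lists all partial derivatives of order $d_\nu$ of all the $F_{\psi_\nu}$. It vanishes on $\Sigma$. If a vector $\zeta=(\eta_i,z_i)_{i\le h}$ lies in the kernel of $dJ_{\theta^*}$, then
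\[
\partial_\zeta P_{q_\nu}=\sum_i\eta_i\,q_\nu(w_i)+\sum_iu_i\,\partial_{z_i}q_\nu(w_i)\equiv0\qquad\text{for all }\nu.
\]
Set all the $u_i$ and all but one of the $w_i$ to zero. This gives $\eta_i=0$. The coefficient of $u_i$ then gives $z_i=0$. So $J$ is injective near $\theta^*$, and $\theta^*$ is isolated in $\Sigma$. Its orbit is a connected subset of $\Sigma$, hence a point.

For the last claim, divide $F_\psi(g\cdot(\theta^*+t\zeta))=F_\psi(\theta^*+t\zeta)$ by $t^{d+1}$ and let $t\to0$.
\end{proof}

The derivatives at a fixed point form a continuous representation of the group. Each element of the Lie algebra therefore gives a linear vector field $\xi$ that annihilates every $P_q$. We write it as
\[
\dot u_i=\sum_j(A_{ij}u_j+B_{ij}w_j),\qquad\dot w_i=\sum_j(C_{ij}u_j+D_{ij}w_j).
\]

\begin{lemma}\label{lem:linear}
Suppose $\xi$ annihilates $P_q$, where $q\ne0$ is homogeneous of degree $d\ge2$. Then there are scalars $a_i$ such that, for all $y,y'\in\R^r$,
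\[
\dot u_i=a_iu_i,\qquad dq_y(D_{ii}y)=-a_iq(y),\qquad dq_y(D_{ij}y')=0\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
We have $\sum_i\big(\dot u_i\,q(w_i)+u_i\,dq_{w_i}(\dot w_i)\big)\equiv0$. Sort the terms by their degrees in the $2h$ vectors $u_i,w_i$. The terms free of $u$ are $B_{ij}w_j\,q(w_i)$. Since $d\ge2$, they have distinct multidegrees, so $B_{ij}=0$.

The terms linear in $u$ are $A_{ij}u_j\,q(w_i)$ and $u_i\,dq_{w_i}(D_{ij}w_j)$. Let $i\ne j$. The first is then the only term that involves exactly $u_j$ and $w_i$. The second is the only one that involves exactly $u_i$, $w_i$ and $w_j$. So both vanish. What remains is $A_{ii}u_i\,q(w_i)=-u_i\,dq_{w_i}(D_{ii}w_i)$. Choosing $w_i$ with $q(w_i)\ne0$ shows that $A_{ii}$ is a scalar $a_i$.
\end{proof}

\begin{lemma}\label{lem:circle}
Suppose a $C^1$ action of the circle on $\Par$ has a fixed point at which the linearized generator $\xi$ has only real eigenvalues. Then the action is trivial.
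\end{lemma}

\begin{proof}
Since $e^{t\xi}$ is periodic, $\xi$ is diagonalizable with imaginary eigenvalues, so $\xi=0$. We now follow \citet{bochner45}. The set of fixed points at which all derivatives are the identity is closed and nonempty. At such a point, the invariant map $\theta\mapsto\int g\cdot\theta\,dg$ has derivative $I$, so it is injective on a neighborhood. All nearby orbits lie in that neighborhood, and so they are points. The set is thus open, and equals $\Par$.
\end{proof}

\subsection{Critical points of the activation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $\sigma'$ has no zero, apply Theorem~\ref{thm:action}. Suppose $\sigma'(t_0)=0$, and let $d\ge2$ be the least positive integer with $\sigma^{(d)}(t_0)\ne0$. Take $y^*=t_0\one$. For $j\ne l$, the leading form of $\sigma(y_j)-\sigma(y_l)$ is a nonzero multiple of $q_{jl}=y_j^d-y_l^d$. The identity $\partial_zq_{jl}\equiv0$ forces $z_j=z_l=0$. So Lemma~\ref{lem:fixed} applies to a circle subgroup of $\GL_h$. Let $\xi$ be its linearized generator.

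By Lemma~\ref{lem:linear}, $\dot u_i=a_iu_i$ and the off-diagonal blocks of $D$ vanish. Moreover, $M=D_{ii}$ satisfies
\[
d\,\big(y_j^{d-1}(My)_j-y_l^{d-1}(My)_l\big)=-a_i\,(y_j^d-y_l^d).
\]
The coefficient of $y_j^{d-1}y_l$ gives $M_{jl}=0$ if $d\ge3$, and $M_{jl}=M_{lj}$ if $d=2$. So $\xi$ is block triangular with symmetric diagonal blocks, and its eigenvalues are real. By Lemma~\ref{lem:circle} the circle acts trivially, so the symmetry is not faithful.
\end{proof}

\subsection{Two extra inputs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Take $y^*$ from Lemma~\ref{lem:jets}. Every nonzero linear form is then a leading form, so Lemma~\ref{lem:fixed} applies to the given group $G$. Since $\dim\cA>r+1$, some nonzero $\psi\in\cA$ has zero value and gradient at $y^*$. Its leading form $q$ has degree $d\ge2$.

Let $\xi$ be a linearized generator. Lemma~\ref{lem:linear} gives $\dot u_i=a_iu_i$. The field $\xi$ also annihilates $\sum_iu_iw_i^T$. The terms of this identity that are linear in $u$ give $D_{ii}=-a_iI$, and $D_{ij}=0$ for $i\ne j$. By Euler's identity, $dq_y(D_{ii}y)=-a_iq(y)$ now reads $(d-1)a_iq=0$. So $a_i=0$. Only the blocks $C_{ij}$ remain, and hence $\xi^2=0$.

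By Lemma~\ref{lem:circle} and faithfulness, $G$ contains no circle. If $G$ were not solvable, its Lie algebra would contain $\mathfrak{su}_2$ or $\mathfrak{sl}_2(\R)$. Matrix representations of these algebras integrate to $\mathrm{SU}(2)$ and $\mathrm{SL}_2(\R)$, so $G$ would contain a circle. Hence $G$ is solvable.

If the action is analytic, the Lie algebra is isomorphic to a finite-dimensional algebra of analytic vector fields that vanish at $\theta^*$ and have nilpotent linear parts. These fields act by nilpotent operators on the Taylor polynomials at $\theta^*$ of any fixed order. For large order this representation is faithful, by analyticity and finite dimension. Engel's theorem shows that $G$ is nilpotent.
\end{proof}

\section{Obstructions: continuous actions}\label{ap:continuous}

\subsection{Background}

Here $H^*$ is Alexander--Spanier cohomology with coefficients in $\F_2$, and $H^{\mathrm{BM}}_*$ is Borel--Moore homology. An involution is a homeomorphism whose square is the identity. We use four classical results, none of which assumes differentiability.

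\begin{itemize}
\item[(T1)] If a compact connected Lie group acts on a connected $d$-manifold with an orbit of dimension $d-1$, then at most two orbits have smaller dimension \citep{mostert57}.
\item[(T2)] An involution of a connected manifold that fixes a nonempty open set pointwise is the identity \citep{newman31}.
\item[(T3)] The fixed set of an involution of a manifold is, near each of its points, a cohomology manifold over $\F_2$. For a closed subset $C$ of an $e$-dimensional cohomology manifold $\Phi$, we have $H^p(\Phi,\Phi\setminus C)\cong H^{\mathrm{BM}}_{e-p}(C)$. A $d$-dimensional cohomology manifold that is a closed subset of a $d$-manifold is open in it \citep[Sections V.9 and V.16]{bredon97}.
\item[(T4)] Let $\Gamma=\mathbb Z/2$ act on a pair $A\subseteq Y$ of locally compact subsets of $\R^d$, with fixed set $\Phi$. The restriction map in equivariant cohomology,
\[
H^*_\Gamma(Y,A)\to H^*_\Gamma(\Phi,A\cap\Phi)=H^*(\Phi,A\cap\Phi)\otimes\F_2[t],\qquad\deg t=1,
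\]
is bijective in all degrees above a bound that depends only on $d$ (\citealp{borel60}; \citealp[Chapter VII]{bredon72}).
\end{itemize}

\subsection{Two criteria for an involution to be trivial}

\begin{lemma}\label{lem:involution}
Let $\iota$ be an involution of an open neighborhood $Y$ of $0$ in $\R^d$. In each of the following cases, $\iota$ is the identity near $0$.
\begin{enumerate}
\item[(a)] $\R^d=S\oplus C$, and $\iota$ fixes $S$ and $C$ pointwise near $0$.
\item[(b)] $\R^d=R\oplus S\oplus C$ with $R=S=\R^h$, the map $\iota$ preserves $f(u,w,z)=u\cdot w$, and $\iota$ fixes $S$ and $C$ pointwise near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the fixed set. Invariant neighborhoods of $0$ form a basis, so we may shrink $Y$ until $S\cap Y$ and $C\cap Y$ lie in $\Phi$. For a pair of subsets of $Y$, let $\cH^*$ denote the direct limit of the cohomology of its intersections with open neighborhoods of $0$. Define $\cH^*_\Gamma$ in the same way, using invariant neighborhoods.

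Let $p$ be the codimension of $C$. It suffices to prove
\begin{equation}\label{eq:goal}
\cH^p(\Phi,\Phi\setminus C)\ne0.
\end{equation}
Indeed, let $e$ be the dimension of $\Phi$ at $0$. By (T3), \eqref{eq:goal} implies $H^{\mathrm{BM}}_{e-p}(C\cap B)\ne0$ for some small open ball $B$. Since $C\cap B\cong\R^{d-p}$, we get $e=d$. By (T3) again, $\Phi$ is a neighborhood of $0$.

(a) The inclusion $(S,S\setminus0)\to(\Phi,\Phi\setminus C)$, followed by the projection to $(S,S\setminus0)$, is the identity near $0$. Since $\cH^p(S,S\setminus0)\ne0$, we obtain \eqref{eq:goal}.

(b) Here $p=2h$. Consider the invariant sets $A_\pm=\{\pm f\ge0\}\setminus C$ in $Y$. They are closed in their union $Y\setminus C$, so the relative cup products below are defined. Let $\tau_\pm\in\cH^h(Y,A_\pm)$ be the pullback of the generator of $H^h(\R^h,\R^h\setminus0)$ under the map $u\pm w$.

We have $4f=|u+w|^2-|u-w|^2$. Inside a ball centered at $0$, scaling $u\mp w$ and $z$ to zero retracts $A_\pm$ onto a punctured ball in the coordinate $u\pm w$. Hence the three spaces
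\[
\cH^*(Y,A_+),\qquad\cH^*(Y,A_-),\qquad\cH^*(Y,Y\setminus C)
\]
are one-dimensional, with generators $\tau_+$, $\tau_-$ and $\tau_+\tau_-$.

Direct limits are exact. So for each of these pairs there is a spectral sequence from $H^*(\Gamma;\cH^*)$ to $\cH^*_\Gamma$, and it has a single nonzero row. It follows that $\tau_\pm$ lift to equivariant classes $\hat\tau_\pm$, and that the three equivariant groups are free $\F_2[t]$-modules of rank one, generated by $\hat\tau_+$, $\hat\tau_-$ and $\hat\tau_+\hat\tau_-$.

Statement (T4) also passes to the limit. Comparing dimensions in large degrees shows that $\cH^*(\Phi,A_\pm\cap\Phi)$ has total dimension one. The class $\tau_\pm$ is nonzero on the smaller pair $(S,S\setminus0)$, so this one dimension lies in degree $h$. Therefore $\hat\tau_\pm$ restricts to an element of $\cH^h(\Phi,A_\pm\cap\Phi)\otimes1$, and $\hat\tau_+\hat\tau_-$ restricts to an element of $\cH^{2h}(\Phi,\Phi\setminus C)\otimes1$. The latter is nonzero, because $t^j\hat\tau_+\hat\tau_-$ has nonzero restriction for large $j$, by (T4). This proves \eqref{eq:goal}.
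\end{proof}

\subsection{One extra input}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Consider a continuous batch symmetry of $K=\SO(h)$. Let $\iota=-I$ if $h$ is even, and $\iota=\diag(1,-1,\dots,-1)$ if $h$ is odd. We show that $\iota$ acts trivially.

\emph{Step 1: small orbits.} Every closed normal subgroup of $K$ of positive dimension contains $\iota$. For $h\ne4$, such a subgroup is $K$ itself. For $h=4$, it contains one of the two $\mathrm{SU}(2)$ factors, and each factor contains $-I$.

An orbit of dimension $s\le h-2$ is a homogeneous space with an invariant Riemannian metric. Its isometry group has dimension at most $s(s+1)/2<\dim K$, so the kernel of the action on it has positive dimension. Hence $\iota$ fixes every orbit of dimension at most $h-2$ pointwise.

\emph{Step 2: local coordinates.} By Lemma~\ref{lem:jets}, there are $\psi_0,\dots,\psi_r\in\cA$ whose values and gradients at $y^*$ are $(1,0),(0,e_1),\dots,(0,e_r)$. Define
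\[
\widehat U_{\alpha i}=U_{\alpha i}\,\psi_0(v_i),\qquad W_{ij}=\psi_j(v_i)/\psi_0(v_i).
\]
These are coordinates on an open neighborhood $Y_0$ of $\theta^*$, with $\theta^*$ at the origin. The coordinate space is the direct sum of \emph{blocks} $R_1,\dots,R_m$ (the rows of $\widehat U$) and $S_1,\dots,S_r$ (the columns of $W$), each a copy of $\R^h$. On $Y_0$, the $\alpha$-th entry of the invariant $F_{\psi_0}$ is $\sum_i\widehat U_{\alpha i}$. For $t\in\R$, the $\alpha$-th entry of the invariant $F_{\psi_j-t\psi_0}$ is
\[
f_{\alpha,j,t}=\sum_i\widehat U_{\alpha i}(W_{ij}-t).
\]

\emph{Step 3: invariant subspaces.} Let $C_{\alpha,j,t}$ be the affine subspace where $\widehat U_{\alpha i}=0$ and $W_{ij}=t$ for all $i$. Off this subspace, the zero set of $f_{\alpha,j,t}$ in $Y_0$ is a smooth hypersurface. Along it, the zero set is locally the product of a Euclidean space with the cone over a product of two $(h-1)$-spheres. Its local homology there has total rank $3$, so it is not a topological manifold at those points. Consequently, if $\theta\in C_{\alpha,j,t}\cap Y_0$ and $g\cdot\theta\in Y_0$, then $g\cdot\theta\in C_{\alpha,j,t}$.

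For $\mathbf t\in\R^r$, the intersection of all the $C_{\alpha,j,t_j}$ is the single point $(0,\one\mathbf t^T)$. If this point lies in $Y_0$, it is isolated in its orbit, and hence fixed by $K$. In particular the origin is fixed. By compactness it has an invariant open neighborhood $Y\subseteq Y_0$.

A sum of blocks that omits at least one $R_\alpha$ and at least one $S_j$ is an intersection of subspaces $C_{\alpha,j,0}$. Its intersection with $Y$ is therefore invariant.

\emph{Step 4: single blocks.} Since $r\ge2$, the set $S_j\cap Y$ is invariant, and so is its component containing $0$. This component is open in $\R^h$, so its orbits, being compact manifolds, have dimension less than $h$. It contains a segment of fixed points $(0,t\one e_j^T)$. By (T1), it has no orbit of dimension $h-1$. By Step 1, $\iota$ fixes $S_j$ pointwise near $0$.

If $m\ge2$, the set $R_\alpha\cap Y$ is also invariant. Each orbit in it lies in a level set of $\sum_i\widehat U_{\alpha i}$, which is a copy of $\R^{h-1}$. So the orbit has dimension at most $h-2$, and $\iota$ fixes $R_\alpha\cap Y$ pointwise.

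\emph{Step 5: the whole space.} Let $C=C_{1,1,0}$, the sum of all blocks other than $R_1$ and $S_1$. By Step 4, $\iota$ fixes each block of $C$ near $0$. By Step 3, every partial sum of these blocks meets $Y$ in an invariant set. Adding one block at a time, Lemma~\ref{lem:involution}(a) shows that $\iota$ fixes $C$ near $0$.

The map $\iota$ also fixes $S_1$ near $0$ and preserves $f_{1,1,0}$. By Lemma~\ref{lem:involution}(b), it is the identity near $0$. By (T2), it is the identity on $\Par$. Hence the symmetry is not faithful.
\end{proof}

\end{document}
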